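# The Minkowski-Sum Step of POMDP Value Iteration: A Tight Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

This paper studies the cost of the key step of exact value iteration for partially observable Markov decision processes (POMDPs): finding the vertices of a Minkowski sum of rescaled copies of one polytope. Zhang (2010) proposed solving this step by Fukuda's algorithm. Up to factors polynomial in the number of states and the bit length, this takes time $z\delta^2$, where $z$ is the number of output vertices and $\delta$ is the sum of the maximum degrees of the summands. We show that the exponent 2 cannot be lowered, under the quantified orthogonal vectors hypothesis and with the number of states part of the input. The bound holds with two almost uninformative observations, even when the adjacency information is free. Under the three-set orthogonal vectors hypothesis, the cubic cost of obtaining that information is also optimal. Conversely, a truly subquadratic algorithm for halfspace search would lower both exponents.

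*Subject classifications*: dynamic programming: Markov; analysis of algorithms: computational complexity; mathematics: convexity.

## 1. Introduction and Literature Review

A partially observable Markov decision process (POMDP) models a decision maker who steers a Markov system while seeing only noisy signals of its state. Over a finite horizon, the value function is the maximum of finitely many linear functions (Smallwood and Sondik 1973), and exact value iteration updates their coefficient vectors period by period. The expensive part of an update combines one vector for each observation and discards the combinations that are not needed at any belief.

Zhang (2010) recognized this step as a Minkowski sum of polytopes and proposed the algorithm of Fukuda (2004) for it. With $n$ states, the running time is $O(z\delta\,LP(n,\delta))$. Here $z$ counts the output vertices, $\delta$ is the sum of the maximum degrees of the summands, and $LP(n,\delta)$ is the cost of a linear program with $\delta$ constraints. The algorithm needs the graph of the input polytope, which Zhang obtains from its $s$ vertices in time $O(s^2LP(n,s))$. Up to factors polynomial in $n$ and the bit length, these costs are $z\delta^2$ and $s^3$. One might hope to do much better, because the summands in a POMDP are all diagonal rescalings of the same polytope.

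In this paper, we prove three conditional lower bounds. The number of states is part of the input, and running times may depend polynomially on it.

1. Under the quantified orthogonal vectors hypothesis, no algorithm runs in time $z\delta^{2-\varepsilon}$ for any $\varepsilon>0$. This holds with two observations and with the graph supplied.
2. Under the same hypothesis, no algorithm for $m\ge3$ observations runs in time $zs^{2-1/m-\varepsilon}$. This extends to $m=2$ when the graph is not supplied.
3. Under the three-set orthogonal vectors hypothesis, the graph cannot be computed in time $s^{3-\varepsilon}$.

The main difficulty is to keep the output small. We need about $z\delta$ candidate vertices, each ruled out by one of about $\delta$ competing vectors. But a vector that rules out one candidate tends to create new vertices nearby, and these increase $z$. We give each competing vector many slightly different versions, spread cyclically over the summands, so that the unwanted vertices cannot form. This construction is unconditional.

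Three lines of earlier work are relevant. In the POMDP literature, the step is called the cross-sum and is usually handled by incremental pruning (Cassandra et al. 1997, Feng and Zilberstein 2004). Planning is PSPACE-complete (Papadimitriou and Tsitsiklis 1987). A full update, which includes the maximization over actions, has no output-polynomial algorithm unless NP = RP (Littman et al. 1995). These results do not apply to the Minkowski-sum step, which is output-polynomial.

In computational geometry, Emiris et al. (2016) and Deza and Pournin (2022) give further algorithms for polytope graphs and special Minkowski sums. Tiwary (2008) proves hardness for sums described by facets. Funke et al. (2024) reduce (min,+)-convolution to computing a nonconvex Pareto sum in the plane. We know of no earlier lower bound that matches Fukuda's running time, even for unrelated summands.

In fine-grained complexity, hardness from orthogonal vectors goes back to Williams (2005). Quantified versions are studied by Abboud et al. (2016), Gao et al. (2017), and Bringmann and Chaudhury (2019). The last paper, which derives a cubic lower bound for polyline simplification, is the closest to ours in method.

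These hypotheses were first motivated by strong forms of the exponential time hypothesis. A refutation of the exponential time hypothesis was announced in 2026 (OpenAI 2026), as were refutations of the 3SUM, all-pairs shortest paths, and hyperclique hypotheses (Alman and Vassilevska Williams 2026, Fischer 2026). We use none of the refuted statements. Our hypotheses allow vectors of arbitrary dimension, and we know of no algorithm that refutes them. We also show that an unconditional proof of the first or third bound would prove a near-quadratic lower bound for halfspace search.

Section 2 defines the problem and gives the upper bounds. Section 3 states the hypotheses, §4 contains the construction, and §5 derives the lower bounds. Open questions follow in §6, and the appendix contains the proofs.

## 2. Problem Description and Upper Bounds

We follow the notation of Zhang (2010). Vectors are columns, and a prime denotes the transpose. For a finite set $S\subset\mathbb R^n$, $Co(S)$ is its convex hull. The set $PCoEx(S)$ of *positive vertices* consists of the points that uniquely maximize $\pi'\omega$ over $\omega\in S$ for some strictly positive $\pi$. The sum of sets is $S_1+S_2=\{p_1+p_2:p_1\in S_1,\ p_2\in S_2\}$.

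We fix one action. Its observation matrix $R$ has $n$ rows and $m$ columns, and each row sums to one. Let $R(\theta)$ be the diagonal matrix formed from column $\theta$.

**Definition 1.** The input of the *Minkowski-sum step* consists of a set $\Omega=PCoEx(\Omega)\subset\mathbb Z^n$ of $s\ge2$ vectors, an observation matrix $R$ with positive rational entries, and the graph of $Co(\Omega)$. The output is
$$PCoEx\big(R(1)\Omega+\cdots+R(m)\Omega\big).$$
Its cardinality is $z$, and $\delta$ is $m$ times the maximum degree of the graph.

This problem comprises the first two steps of Zhang's alternative continuation-value iteration. Every such $\Omega$ is the vertex set of a continuation-value frontier: take one period, zero terminal reward, and one action for each vector.

Algorithms are deterministic, and $m$ is fixed. The notation $O^*$ hides factors polynomial in the dimension and in the bit length of an input number. The ellipsoid method decides a linear system with polynomially many calls to a separation oracle (Grötschel et al. 1988). Scanning the constraints implements the oracle, so $LP(n,\delta)=O^*(\delta)$.

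We use the following known facts (Gritzmann and Sturmfels 1993, Fukuda 2004).

**Lemma 1.** *Let $S_1,\dots,S_k$ be nonempty finite sets.*

(1) *The vertices of $Co(S_1+\cdots+S_k)$ are the points $p_1+\cdots+p_k$ for which one linear function has the unique maximizer $p_j$ on every $S_j$. This decomposition of a vertex is unique.*

(2) *The edges at such a vertex correspond to the extreme rays of the cone generated by the differences $p-p_j$, for $p\in S_j$ and $1\le j\le k$. It suffices to use the neighbors $p$ of $p_j$ in $Co(S_j)$. The other end of an edge is obtained by moving each $p_j$ as far as possible within $Co(S_j)$ in the direction of the ray.*

In *halfspace search*, we are given two lists of at most $M$ rational vectors. For every $x$ in the first list, we must find a $g$ in the second with $g'x>0$, or report that none exists.

**Theorem 1.** *Let $0\le\gamma\le1$, and suppose that halfspace search can be solved in time $O^*(M^{2-\gamma})$. Then the Minkowski-sum step can be solved in time $O^*(z\delta^{2-\gamma})$, and the graph of $Co(\Omega)$ can be computed from $\Omega$ in time $O^*(s^{3-\gamma})$.*

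For $\gamma=0$, the premise holds trivially, and we recover the bounds of Fukuda and Zhang. Accelerating many related linear programs by halfspace search is an idea used in fixed dimension by Matoušek (1993) and Chan (1996).

## 3. Orthogonal Vectors and a Covering Problem

Binary vectors are *orthogonal* if their coordinatewise product is zero. The *three-set orthogonal vectors hypothesis* concerns three sets of $M$ vectors in $\{0,1\}^d$. It states that for no $\varepsilon>0$ can one decide in time $O(M^{3-\varepsilon}\operatorname{poly}(d))$ whether there is an orthogonal triple with one vector from each set. The quantified version that we need is the following.

**Hypothesis 1 (Quantified Orthogonal Vectors).** *For every $K\ge1$ and $\varepsilon>0$, the following problem has no algorithm with running time $O(M^{K+1-\varepsilon}\operatorname{poly}(d))$. Given sets $A_1,\dots,A_{K+1}\subset\{0,1\}^d$ of size $M$, decide whether every tuple in $A_1\times\cdots\times A_K$ extends to an orthogonal tuple by some member of $A_{K+1}$.*

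The case $K=1$ is the hitting set problem of Abboud et al. (2016). Bringmann and Chaudhury (2019) use $K=2$ and discuss longer quantifier prefixes in their §5.

A weaker assumption suffices for us. It replaces the coordinatewise product by the computation of a branching program.

**Definition 2.** Fix $k\ge2$. A *covering instance* consists of the following objects.

(1) Nonempty sets $U_1,\dots,U_k\subset\{0,1\}^d$, whose indices are read modulo $k$.

(2) A node set $Y$, partitioned into layers $Y_0=\{v_0\},Y_1,\dots,Y_{\ell-1}$, where $k$ divides $\ell$. We put $Y_\ell=Y_0$. Each $v\in Y_t$ has a position $c(v)\in\{1,\dots,d\}$ and successors $v^0,v^1\in Y_{t+1}$.

(3) A family $W$ of subsets of $Y$.

A tuple $u=(u_1,\dots,u_k)\in U_1\times\cdots\times U_k$ determines a *path* with one node in each layer. The path starts at $v_0$ and moves from $v\in Y_t$ to $v^b$, where $b$ is bit $c(v)$ of $u_{t+1}$. A set $w\in W$ *covers* $u$ if it is disjoint from this path. The *covering problem* asks whether every tuple is covered by some $w\in W$.

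We write $u_{jc}$ for bit $c$ of $u_j$. For covering instances, $O^*$ hides factors polynomial in $D=d+|Y|$.

**Example 1.** Let $\ell=k(d+1)$. For $1\le c\le d$ and $1\le j\le k$, give layer $(c-1)k+j$ two nodes, labeled 0 and 1. Every other layer has one node. The move into layer $(c-1)k+j$ reads $u_{jc}$ and goes to the node labeled $u_{1c}\cdots u_{jc}$. This label is determined by the bit read and, if $j>1$, the previous label.

Represent $a\in\{0,1\}^d$ by the set of nodes labeled 1 in the layers $ck$ with $a_c=1$. This set covers $u$ exactly when $u_1,\dots,u_k,a$ are orthogonal. Here $D=O(d)$.

**Hypothesis 2 (Covering).** *For every $k\ge2$ and $\varepsilon>0$, the covering problem with $|U_j|\le N$ and $|W|\le N^{1-1/k}$ cannot be solved in time $O^*(N^{k+1-1/k-\varepsilon})$.*

In other words, comparing every tuple with every member of $W$ is essentially optimal.

**Lemma 2.** *Hypothesis 1 implies Hypothesis 2.*

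## 4. A Geometric Construction

We first turn a covering instance into $k$ point sets whose sum has few vertices when every tuple is covered. We then encode this sum by a single polytope and an observation matrix.

### 4.1. The Summands

We identify each point with the linear form it defines on directions $x$. A form *wins* in a set at $x$ if it is the unique maximizer there. A direction has $n_0=1+kd+|Y|$ coordinates:
$$x_0,\qquad \xi_{jc}\quad(1\le j\le k,\ 1\le c\le d),\qquad y_v\quad(v\in Y).$$
A tuple $u$ is represented by the direction $x(u)$ with $x_0=1$, $\xi_{jc}=u_{jc}$, and $y$ equal to the indicator of its path. Define
$$\varphi^0_{jc}=\xi_{jc},\qquad \varphi^1_{jc}=x_0-\xi_{jc},\qquad y(S)=\sum_{v\in S}y_v.$$
At $x(u)$, the form $\varphi^b_{jc}$ equals 0 if $u_{jc}=b$ and 1 otherwise.

Let $G$ consist of the following forms, for all values of the indices:
$$-\varphi^b_{jc},\qquad -y_v,\qquad y(Y_t)-x_0,\qquad x_0-y_{v_0},\qquad y_v-y_{v^b}-\varphi^b_{t+1,c(v)}\quad(v\in Y_t).\tag{1}$$
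There are $O(D)$ of them, and all are nonpositive at every $x(u)$. Set
$$\eta=\frac1{24(\ell+1)^3(|Y|+2)},$$
and, for $0\le t,r<\ell$, define the weights
$$p_{tr}=2+\big((r-t-1)\bmod\ell\big),\qquad q_t=2(\ell+1)(\ell-t).$$

**Definition 3.** For $1\le j\le k$, the set $P_j$ consists of three kinds of forms.

(1) The *guards* are the zero form and the forms $2d\,g$ for $g\in G$.

(2) The *selectors* are, for $a\in U_j$,
$$\sigma_{j,a}=\eta x_0-\sum_{c=1}^d\varphi^{a_c}_{jc}.$$

(3) The *tokens* are, for $w\in W$ and $v\in Y_t$ with $0\le t<\ell$ and $t\equiv j\pmod k$,
$$\tau_{w,v}=x_0-\sum_{r=0}^{\ell-1}p_{tr}\,y(w\cap Y_r)-q_t(x_0-y_v).\tag{2}$$

No selector is a guard, because $\sigma_{j,u_j}(x(u))=\eta>0$.

### 4.2. Vertices of the Sum

A selector can win only if the direction nearly satisfies the constraints (1) and nearly encodes the selector's string.

**Lemma 3.** *Suppose that $\sigma_{j,a}$ wins in $P_j$ at $x$. Then $x_0>0$. After $x$ is scaled so that $x_0=1$,*
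$$g(x)\le\eta\ \ (g\in G),\qquad \varphi^{a_c}_{jc}(x)\le\eta\ \ (1\le c\le d),\qquad f(x)<2\eta\ \ (f\in P_j).$$

The token $\tau_{w,v}$ is penalized for mass on $w$ and for lack of mass on $v$. When $v$ moves to the next layer, every weight $p_{tr}$ drops by one, except the weight of the new layer. The last term of (2) pays for this one increase, provided that the move follows the correct bit.

A winning selector in the next summand fixes that bit. A nonnegative token would therefore produce a token in the next summand that beats the selector. This gives the central property of the construction.

**Lemma 4.** *If a selector wins in $P_{j+1}$ at $x$, then every token of $P_j$ is negative at $x$. Indices are read modulo $k$.*

Because this holds all around the cycle, selectors and tokens can appear together in a vertex only if a guard also appears.

**Theorem 2.** *For every covering instance, the following statements hold.*

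(1) *The decomposition of a vertex of $Co(P_1+\cdots+P_k)$ contains a guard, consists only of tokens, or consists only of selectors.*

(2) *The selectors $\sigma_{1,u_1},\dots,\sigma_{k,u_k}$ win at a common direction if and only if $u$ is not covered.*

(3) *If $|U_j|\le N$ for all $j$, $|W|\le N^{1-1/k}$, and every tuple is covered, then the sum has $O^*(N^{k-1})$ vertices.*

### 4.3. One Polytope and an Observation Matrix

To pass to a POMDP, we use the Cayley embedding (see Huber et al. 2000), which joins several point sets after tagging them with unit vectors. Each observation slightly favors one tag.

**Lemma 5.** *Fix $m\ge2$, $h\ge1$, and a rational $\lambda\in(0,1)$, and let $k=hm$. Let $P_1,\dots,P_k\subset\mathbb Z^{n_0}$ be nonempty sets of at most $N'$ points, and let $Co(P_1+\cdots+P_k)$ have $z_0$ vertices. There is an instance of the Minkowski-sum step with $m$ observations and $2(n_0+m)$ states such that:*

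(1) *every entry of $R$ is within $\lambda$ of $1/m$, and every vertex of the Minkowski sum is a positive vertex;*

(2) *$s\le(mN')^h$, $\delta\le mkN'$, and $z\le m^kz_0$;*

(3) *for each vertex $p$ of $Co(P_1+\cdots+P_k)$, some output vector has $p/m$ as its first $n_0$ coordinates;*

(4) *$\Omega$ can be computed in time $O^*((N')^{h+1})$, and its graph in time $O^*((N')^{h+2})$.*

## 5. Lower Bounds for Value Iteration

We can now state the main result.

**Theorem 3.** *Assume Hypothesis 1, or only Hypothesis 2. Fix $m\ge2$ and $\varepsilon>0$, and let the number of states be part of the input.*

(1) *The Minkowski-sum step with $m$ observations cannot be solved in time*
$$O^*\big(z\delta^{2-\varepsilon}+s^m\delta^{1-\varepsilon}\big).$$

(2) *If $m\ge3$, it cannot be solved in time $O^*(zs^{2-1/m-\varepsilon})$. If $m=2$, the same is true when the graph is not supplied.*

*Both statements remain true for instances in which the entries of $\Omega$ are polynomially bounded in $n$, the entries of $R$ are within any prescribed $\lambda>0$ of $1/m$, and all vertices of the sum are positive.*

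Part (1) matches two algorithms. One is Fukuda's. The other tests all $s^m$ combinations, each by a linear program with at most $\delta+n$ constraints.

Because all vertices in the hard instances are positive, the theorem also applies to the ordinary Minkowski sum of two polytopes. The condition on $R$ is notable as well. If every entry equals $1/m$, the output is $\Omega$ itself, whereas every fixed neighborhood of this matrix contains the hard instances.

The same construction determines the cost of the adjacency information, under the unquantified hypothesis.

**Theorem 4.** *Assume the three-set orthogonal vectors hypothesis, and let the number of states be part of the input. For no $\varepsilon>0$ can the graph of $Co(\Omega)$ be computed from $\Omega=PCoEx(\Omega)$ in time $O^*(s^{3-\varepsilon})$.*

## 6. Conclusion

Under the stated hypotheses, the exponents in the two costs of Zhang's method, $z\delta^2$ and $s^3$, are optimal among algorithms that depend polynomially on the number of states. The special form of the summands in a POMDP does not lower them.

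Several questions remain. First, for fixed $m$, there is a gap between the lower bound $zs^{2-1/m}$ and the upper bound $zs^2$. In particular, we do not know whether time $O^*(zs^{3/2})$ is attainable with two observations. Second, our instances have a growing number of states, and we prove nothing for a fixed number. Finally, it would be useful to derive Theorem 3 from an unquantified hypothesis.

## Appendix. Proofs of Lemmas and Theorems

**Proof of Theorem 1.** We first find the extreme rays of a pointed cone with $M$ generators in time $O^*(M^{2-\gamma})$. After normalizing and sorting, we may assume that the generators are nonzero and that no two are positive multiples of each other. By Farkas' lemma, a generator $g$ is extreme if and only if the system
$$g'x\ge1,\qquad \tilde g'x\le0\ \text{ for all generators }\tilde g\ne g$$
is feasible.

Run the ellipsoid method on all these systems in parallel. There are polynomially many rounds, and in each round every system submits at most one point, of polynomial bit length. Its first inequality is checked directly.

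To check the other inequalities, number the generators in binary. For each bit position and each $b\in\{0,1\}$, call halfspace search once. The first list holds the points submitted for generators with bit $b$ in that position, and the second holds the generators with bit $1-b$. These $O(\log M)$ calls compare each point with every generator except its own, which proves the claim.

The positive vertices of the sum are the vertices of the polyhedron
$$Q=\sum_\theta R(\theta)Co(\Omega)-\mathbb R^n_+,$$
and the bounded edges of $Q$ connect them. An initial vertex is found by maximizing the coordinate sum in each summand and breaking ties lexicographically.

At a vertex of $Q$, the cone of feasible directions is generated by at most $\delta$ edge directions of the summands and the $n$ negative unit vectors. Its extreme rays other than the negative unit vectors give the bounded edges. Lemma 1(2) gives their other ends, together with the decompositions.

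A graph search that stores visited vertices in a balanced search tree therefore spends time $O^*(\delta^{2-\gamma})$ per vertex. Because $R$ is positive, every point of $\Omega$ occurs in the decomposition of an output vertex. Thus $s\le z$, and reading the input fits within the bound.

For the graph of $Co(\Omega)$, apply the first paragraph at each of the $s$ vertices, using its $s-1$ differences to the other vertices. □

**Proof of Lemma 2.** Suppose that Hypothesis 2 fails for some $k$ and $\varepsilon$. We may take $\varepsilon\le1/2$. Consider an instance of the problem in Hypothesis 1 with $K=2k$. Put $r=\lceil M^{1/(k-1)}\rceil$ and $N=Mr$, so that
$$M\le N^{1-1/k}\le2M.$$

Split each of $A_{k+1},\dots,A_{2k}$ into at most $2M/r$ pieces of size at most $r$. For every choice of one piece from each set, let $U_j$ consist of the coordinatewise products of a vector of $A_j$ and a vector in the chosen piece of $A_{k+j}$. Then $|U_j|\le N$. Use the program of Example 1, with $W$ representing $A_{2k+1}$.

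The original answer is yes exactly when all these covering instances have answer yes. Up to a factor polynomial in $d$, the total time is
$$(2M/r)^kN^{k+1-1/k-\varepsilon}\le(2M^2)^k\cdot2M\cdot N^{-\varepsilon}=O(M^{2k+1-\varepsilon}).$$
Hence Hypothesis 1 fails. □

**Proof of Lemma 3.** Let $\Delta=\max\{0,\max_{g\in G}g(x)\}$. The selector beats every guard, and each $\varphi^b_{jc}(x)$ is at least $-\Delta$. Therefore
$$2d\Delta<\sigma_{j,a}(x)\le\eta x_0+d\Delta.$$
It follows that $d\Delta<\eta x_0$, and so $x_0>0$.

With $x_0=1$, we obtain $\Delta<\eta$ and $\sigma_{j,a}(x)<2\eta$. These give the first and third assertions. For each $c$,
$$\varphi^{a_c}_{jc}(x)=\eta-\sigma_{j,a}(x)-\sum_{i\ne c}\varphi^{a_i}_{ji}(x)\le\eta-2d\Delta+d\Delta\le\eta.\qquad\square$$

**Proof of Lemma 4.** Let $\sigma_{j+1,a}$ win in $P_{j+1}$ at $x$. Scale $x$ so that $x_0=1$, and apply Lemma 3. Define
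$$\kappa=\frac1{2(\ell+1)},\qquad H=3(\ell+1)^2,\qquad \rho=(|Y|+2)\eta=\frac{\kappa}{4H}.$$
For every $t$, we have $2\le p_{tr}\le\ell+1$, $q_t\ge2$, and $\sum_rp_{tr}+q_t\le H$.

Fix $w\in W$ and write $\alpha_r=y(w\cap Y_r)$. Every $y_v$ is at least $-\eta$, and every $y(Y_r)$ is at most $1+\eta$. Hence, for each layer $r$ and each node $v^*\in Y_r$,
$$\alpha_r\ge-\rho,\qquad 1-y_{v^*}\ge-\rho,\tag{3}$$
$$\alpha_r\ge y_{v^*}-\rho\ \text{ if }v^*\in w,\qquad \alpha_r\le1-y_{v^*}+\rho\ \text{ if }v^*\notin w.\tag{4}$$

Suppose that $\tau_{w,v}(x)\ge0$ for some $v\in Y_t$ with $t\equiv j\pmod k$. With $\zeta=1-y_v$, this means
$$E:=\sum_rp_{tr}\alpha_r+q_t\zeta\le1.\tag{5}$$
Let $b=a_{c(v)}$, and put
$$\bar v=v^b,\qquad \bar t=(t+1)\bmod\ell,\qquad \bar\zeta=1-y_{\bar v}.$$
The last form in (1) and Lemma 3 give $y_v-y_{\bar v}\le2\eta$. If $\bar t=0$, then $\bar v=v_0$, and the fourth form in (1) gives $\bar\zeta\le\eta$. Thus
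$$\bar\zeta\le\zeta+\rho,\qquad\text{and}\qquad \bar\zeta\le\rho\ \text{ if }\bar t=0.\tag{6}$$

*Step 1: $\bar v\notin w$.* Otherwise, (4) and (6) give $\alpha_{\bar t}+\zeta\ge1-2\rho$. Separate $2(\alpha_{\bar t}+\zeta)$ from $E$ and apply (3) to the remaining terms. This yields
$$E\ge2-4\rho-H\rho>1,$$
contrary to (5).

*Step 2: the penalty of the next token.* We have $p_{\bar tr}=p_{tr}-1$ for $r\ne\bar t$, and $p_{\bar t\bar t}=\ell+1$. Therefore $\tau_{w,\bar v}(x)=1-\bar E$, where
$$\bar E=\sum_{r\ne\bar t}(p_{tr}-1)\alpha_r+(\ell+1)\alpha_{\bar t}+q_{\bar t}\bar\zeta.$$
By Step 1 and (4), $\alpha_{\bar t}\le\bar\zeta+\rho$. Define $\bar q=0$ if $\bar t=0$, and otherwise
$$\bar q=\ell+1+q_{\bar t}=q_t-(\ell+1).$$
In both cases, (6) implies
$$\bar E\le\sum_{r\ne\bar t}(p_{tr}-1)\alpha_r+\bar q\,\zeta+2H\rho.\tag{7}$$

*Step 3: comparison.* Because $\kappa p_{tr}\le1$ and $\kappa q_t=\ell-t\le\ell+1$,
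$$0\le p_{tr}-1\le(1-\kappa)p_{tr},\qquad 0\le\bar q\le(1-\kappa)q_t.$$
Subtract the first two terms on the right of (7) from $(1-\kappa)E$. The result is a combination of the $\alpha_r$ and $\zeta$ with nonnegative coefficients of total at most $H$. By (3), it is at least $-H\rho$. Consequently,
$$\bar E\le(1-\kappa)E+3H\rho\le1-\kappa/4.$$

It follows that $\tau_{w,\bar v}(x)\ge\kappa/4=H\rho>2\eta$. Since $k$ divides $\ell$, this token belongs to $P_{j+1}$. This contradicts the third assertion of Lemma 3. □

**Proof of Theorem 2.** (1) By Lemma 1, the components of a vertex win at a common direction. If none of the three cases holds, then for some $j$ a token wins in $P_j$ and a selector wins in $P_{j+1}$. By Lemma 4, the token is negative. It therefore loses to the zero form, a contradiction.

(2) Suppose that $u$ is not covered, and evaluate all forms at $x(u)$. The guards are nonpositive. The selector $\sigma_{j,u_j}$ has value $\eta$, and the other selectors of $P_j$ have value at most $\eta-1$. Every $w\in W$ meets the path, and all subtracted terms in (2) are nonnegative. Every token therefore has value at most $-1$. Thus all $k$ selectors win.

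Conversely, suppose that these selectors win at $x$, scaled so that $x_0=1$, and that $w$ covers $u$. We use the notation of the preceding proof; (3) and (4) again follow from Lemma 3.

Let $v_0,\dots,v_{\ell-1}$ be the path of $u$. By Lemma 3 and (1), $y_{v_0}\ge1-\eta$ and $y_{v_{r+1}}\ge y_{v_r}-2\eta$. Hence
$$1-y_{v_r}\le2\ell\eta\le2\rho\qquad\text{for all }r.$$
No $v_r$ lies in $w$, so (4) gives $\alpha_r\le3\rho$ for all $r$. Therefore
$$\tau_{w,v_0}(x)\ge1-3H\rho>2\eta.$$
This token belongs to $P_k$, which contradicts Lemma 3.

(3) Each $P_j$ has $O(D)$ guards, at most $N$ selectors, and at most $|W||Y|$ tokens. Thus $|P_j|=O^*(N)$, and there are $O^*(N^{k-1})$ decompositions that contain a guard. The number that consist only of tokens is at most
$$(|W||Y|)^k=O^*(N^{k-1}).$$
By part (2), none consists only of selectors. Part (1) completes the count. □

**Proof of Lemma 5.** Let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$. For $1\le i\le h$, put
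$$C_i=\{(p,e_\iota):1\le\iota\le m,\ p\in P_{(i-1)m+\iota}\}.$$
Call the first $n_0$ coordinates *data coordinates* and the last $m$ *tag coordinates*. Define
$$\Omega=\{(\omega,-\omega):\omega\text{ is a vertex of }Co(C_1+\cdots+C_h)\}.$$

For both copies of each data coordinate, let the row of $R$ be $(1/m,\dots,1/m)$. For both copies of tag coordinate $\iota$, let the entry in column $\theta$ be
$$r_{\iota\theta}=(1-\lambda)/m+\lambda\,\mathbf 1\{\iota=\theta\}.$$
For $\pi=(\pi^+,\pi^-)$, write $\pi^+-\pi^-=(x,\mu)$ with $\mu\in\mathbb R^m$. Maximizing $\pi'R(\theta)(\omega,-\omega)$ amounts to maximizing, separately on each $C_i$, the function
$$(p,e_\iota)\longmapsto p'x/m+r_{\iota\theta}\mu_\iota.\tag{8}$$

(1) The assertion about $R$ is immediate. Every $(x,\mu)$ arises from a strictly positive $\pi$. Hence all vertices of $Co(\Omega)$ and of the Minkowski sum are positive.

(2) We have $|C_i|\le mN'$, which bounds $s$. By Lemma 1(2), the maximum degree of $Co(\Omega)$ is at most $hmN'=kN'$, which bounds $\delta$.

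An output vertex is exposed by an open set of pairs $(x,\mu)$. Choose one for which every $P_j$ has a winner $p_j$ at $x$. A maximizer of (8) on $C_i$ with tag $\iota$ must have data part $p_{(i-1)m+\iota}$. The output vertex is therefore determined by the vertex $p_1+\cdots+p_k$ and one tag for each of the $k$ pairs $(i,\theta)$. This gives $z\le m^kz_0$.

(3) Let $x$ expose $p=p_1+\cdots+p_k$, and give all coordinates of $\mu$ the same sufficiently large value. For observation $\theta$, the unique maximizer of (8) on $C_i$ is then $(p_{(i-1)m+\theta},e_\theta)$. The first $n_0$ coordinates of the resulting output vertex are $p/m$.

(4) There are at most $(mN')^h$ tuples in $C_1\times\cdots\times C_h$. By Lemma 1(1), a linear program with at most $kN'$ constraints decides whether a tuple is the decomposition of a vertex. By Lemma 1(2), at most $kN'$ further programs of this size find the edges at that vertex. □

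**Proof of Theorem 3.** Suppose that one of the excluded algorithms exists. By decreasing $\varepsilon$, we may assume that it is rational and at most $1/2$. For part (1), choose $h\ge2$ so that $k=hm\ge2/\varepsilon$. For part (2), choose $h=1$ and $k=m$.

Take a covering instance with $|U_j|\le N$ and $|W|\le N^{1-1/k}$. Form the sets of Definition 3 and multiply every point by the integer $1/\eta$. The coordinates become integers bounded by a polynomial in $D$, and all winners are unchanged. Apply Lemma 5 with $N'=O^*(N)$ and a sufficiently small rational $\lambda$.

The resulting instance has $n=\Theta(D)$ and satisfies the restrictions in the last sentence of the theorem. Moreover,
$$s=O^*(N^h),\qquad\delta=O^*(N).$$
By Theorem 2(3), there is an explicit bound $Z=O^*(N^{k-1})$ such that $z\le Z$ whenever every tuple is covered.

The instance can be built in time $O^*(N^k)$. Indeed, $h+2\le k$ unless $(m,h)=(2,1)$. In that case the graph is not needed, and $h+1=k$.

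Run the assumed algorithm for the number of steps allowed by these bounds on $s$ and $\delta$, with $Z$ in place of $z$. If it does not finish, or returns more than $Z$ vectors, then some tuple is not covered, and we answer no.

Otherwise, read a tuple of binary strings from the first $n_0$ coordinates of each output vector, setting $u_{jc}=1$ exactly when the coefficient of $\xi_{jc}$ is positive. Test directly whether this tuple belongs to $U_1\times\cdots\times U_k$ and is not covered. Answer no if such a tuple is found, and yes otherwise. These tests take time $O^*(ZN)=O^*(N^k)$.

A negative answer is clearly correct. Conversely, suppose that $u$ is not covered. By Theorem 2(2) and Lemma 5(3), a positive multiple of $\sum_j\sigma_{j,u_j}$ forms the first $n_0$ coordinates of some output vector. The coefficient of $\xi_{jc}$ in this sum is $2u_{jc}-1$, so the procedure finds $u$.

In part (1), the total time is $O^*(N^{k+1-\varepsilon})$, and
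$$k+1-\varepsilon\le k+1-1/k-\varepsilon/2.$$
In part (2), the total time is
$$O^*\big(N^k+N^{k-1}N^{2-1/k-\varepsilon}\big)=O^*\big(N^{k+1-1/k-\varepsilon}\big).$$
Both contradict Hypothesis 2, and hence Hypothesis 1 by Lemma 2. □

**Proof of Theorem 4.** Given three sets $A_1,A_2,A_3$ of size $M$, use Example 1 with $k=2$, $U_1=A_1$, $U_2=A_2$, and $W$ representing $A_3$. An orthogonal triple exists exactly when some pair is covered.

Form $P_1$ and $P_2$, scale them to integers, and apply Lemma 5 with $m=2$ and $h=1$. This produces $\Omega$ in time $O^*(M^2)$, with $s=O^*(M)$. The polytope $Co(\Omega)$ is linearly isomorphic to $Co(C_1)$.

The points $(p_1,e_1)$ and $(p_2,e_2)$ are adjacent vertices of $Co(C_1)$ if and only if $p_1$ and $p_2$ win at a common direction $x$. Given such an $x$, choose the two tag coordinates of the direction so that the two points tie. This exposes the segment joining them. Conversely, that segment contains no other point of $C_1$, so the data part of any direction exposing it makes $p_1$ and $p_2$ win.

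By Theorem 2(2), a pair is not covered exactly when its two tagged selectors are adjacent vertices. Given the graph, all pairs can be inspected in time $O^*(M^2)$. An $O^*(s^{3-\varepsilon})$ algorithm for the graph would therefore detect an orthogonal triple in time $O^*(M^2+M^{3-\varepsilon})$, contrary to the hypothesis. □
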